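# Bridge-Anchored Identification of a Target Mean under Unknown Outcome–Bridge Dependence

Claude

*Autonomous unpublished manuscript*

## Summary

Lee, Jeon and Yang (2026) transport a mean between two cohorts by an exponential tilt that moves the outcome together with bridge outcomes recorded in both. In their Gaussian solution the outcome drifts exactly as far as the bridge, in standard units, whatever the correlation between them. We ask what remains identified when the dependence between outcome and bridge is unknown and only their margins are available.

The tilt turns out to be equivalent to a martingale constraint on the unknown dependence. This gives the sharp identified set in closed form for arbitrary margins, and an exact criterion for the dependence to be irrelevant. When the margins are Gaussian and a single bridge drifts by $\Delta>0$, the identified set for the outcome drift is $(0,\infty)$, so only its sign is identified. Under positive quadrant dependence the outcome drift lies between $\Delta/2$ and $2\Delta$, and both constants are best possible.

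We then determine how many linked source records remove the ambiguity. For large drift at a Gaussian source, the threshold is $e^{K}$, where $K$ is the Kullback–Leibler divergence of the target from the source. Below it, honest confidence intervals have length of the order of the drift. Above it, an honest interval has vanishing length.

***Key words:*** Convex order; Data fusion; Exponential tilting; Martingale optimal transport; Partial identification; Transportability.

## 1. Introduction

Suppose that an achievement score is recorded in an earlier survey cohort but not in a later one, while intermediate scores, called bridge outcomes, are recorded in both. Lee, Jeon and Yang (2026), hereafter LJY, link the cohorts by an exponential tilt with one coefficient shared by the outcome and the bridge. Under this *co-drift* model, the observed shift of the bridge fixes the coefficient and hence the target mean.

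Two of their findings concern the dependence between outcome and bridge. In their Gaussian instance the correlation cancels, leaving a formula that uses only three margins: the source outcome, the source bridge and the target bridge (their Corollary 1). Yet the dependence is the one modelling choice against which their estimator is not robust (their Remark 10). How much of the answer, then, is determined by the three margins?

The question arises directly when the source outcome and bridge are released in files that cannot be linked. It also arises with linked files, because a large drift puts the target in a region that few source records reach. Our starting point is that co-drift makes one function of the bridge the conditional mean of one function of the outcome, and the margins determine the laws of both.

This leads to four results. First, we obtain the sharp identified set for the drift and the target mean, with any number of bridges and with covariates (Theorem 1). Second, we characterize the margins for which the dependence is irrelevant at a given drift (Proposition 1). Third, with Gaussian margins and one bridge, only the sign of the outcome drift is identified, and positive dependence fixes its size to within a sharp factor of two (Theorem 2). Fourth, we find the number of linked records at which honest inference becomes precise, and the limiting optimal interval over a range of smaller sample sizes (Theorem 3). The last result concerns concentrated tilt weights, a regime in which LJY leave inference unsettled.

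These results draw on three literatures. In exponential tilt models, Morikawa and Kim (2021) and Maity et al. (2023) study identification from the law of the variables observed in both populations. Like LJY, they take the joint source law as known.

In data combination, Cross and Manski (2002) bound a regression from its margins, and Galichon and Henry (2026) survey later uses of optimal transport. The closest work is that of D'Haultfœuille, Gaillac and Maurel (2025), who use convex order to identify partially linear models from unlinked samples. Theorem 1(i) uses the same idea. Our estimand, however, still depends on the coupling after the parameter is fixed, and it must be optimized under a conditional moment restriction.

In martingale transport, the relevant optimizers are the shadow couplings of Beiglböck and Juillet (2016, 2021). The convex envelope formula for a shadow is due to Beiglböck, Hobson and Norgilas (2022). What we add is the reduction of co-drift to that problem and the identification and inference results that follow.

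## 2. Setup and Identification

Let $S=0$ index the source and $S=1$ the target, with laws $P_s$ and expectations $E_s$. The covariates are $X\in\mathbb R^p$, the bridges are $Z\in\mathbb R^q$, and the outcome is $Y\in\mathbb R$. The estimand is $\mu_1=E_1[Y]$. We take as given the target covariate law and three conditional margins,
$$
F=P_0(Y\in\cdot\mid x),\qquad G_0=P_0(Z\in\cdot\mid x),\qquad G_1=P_1(Z\in\cdot\mid x).
$$
The source law $P_0(\cdot\mid x)$ may be any coupling of $F$ and $G_0$. Statements about $x$ hold for $P_1$-almost every $x$, and we often suppress this argument.

### 2.1 The co-drift tilt

Fix $t(y)=(y-m_Y^0)/\sigma_Y^0$ and a known real-valued loading $b(z)$. The co-drift model of LJY is
$$
\frac{dP_1(y,z\mid x)}{dP_0(y,z\mid x)}=\frac{\exp\{\gamma[t(y)+b(z)]\}}{C(\gamma;x)}. \tag{1}
$$
Call $(\gamma,P_0)$ *compatible* if $P_0$ has margins $F,G_0$ and its tilt (1) has bridge margin $G_1$. Call $\gamma$ compatible if such a $P_0$ exists.

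With $\ell=dG_1/dG_0$, $M_Y=E_F[e^{\gamma t(Y)}\mid x]$ and $M_Z=E_{G_1}[e^{-\gamma b(Z)}\mid x]$, define
$$
V=\frac{e^{\gamma t(Y)}}{M_Y},\qquad U=\frac{\ell(Z)e^{-\gamma b(Z)}}{M_Z},\qquad w=M_Ze^{\gamma b(Z)}. \tag{2}
$$
These functions depend only on $\gamma$ and the margins. Both $U$ and $V$ have source mean one given $x$, and $Uw=\ell$.

### 2.2 Assumptions

Write $\bar E$ for expectation under $P_0(dy,dz\mid x)P_1(dx)$.

**Assumption 1 (Co-drift).** Model (1) holds for some $\gamma$ in a given set $\Gamma\subset\mathbb R$.

**Assumption 2 (Overlap and integrability).** The target covariate law is absolutely continuous with respect to the source covariate law, and $G_0$ and $G_1$ are equivalent. For each $\gamma\in\Gamma$, $M_Y$ and $M_Z$ are finite. Under $\bar E$, $Y$ and $\log M_Y$ are integrable, and $w$ and $V\log V$ are square integrable.

Assumption 2 involves only the margins. We do not impose the bridge relevance condition of LJY, which restricts the unknown coupling. Their residual drift $\kappa$ is zero throughout, so all ambiguity below comes from the dependence.

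### 2.3 The identified set

**Lemma 1 (Martingale form of co-drift).** *A coupling $P_0$ of $F$ and $G_0$ is compatible with $\gamma$ if and only if*
$$
E_0[V\mid Z,X]=U. \tag{3}
$$
*In that case the density ratio (1) equals $Vw$.*

*Proof.* Compatibility says that $e^{\gamma b}E_0[e^{\gamma t}\mid Z,x]=C\ell$. Multiplying by $e^{-\gamma b}$ and integrating against $G_0$ gives $C=M_Y/M_Z$, and (3) follows. Conversely, (3) gives $E_0[Vw\mid Z,x]=\ell$. Thus $Vw$ is a probability density of the form (1) with bridge margin $G_1$. ∎

For a Borel set $A\subset\mathbb R^q$ and $k\in\mathbb R$, put
$$
\psi_V(k)=E_F[(k-V)_+\mid x],\qquad \psi_U^A(k)=E_{G_0}[1_A(Z)(k-U)_+\mid x].
$$
Let $f_A=\psi_V-\psi_U^A$ and $D=f_{\mathbb R^q}$. With $\operatorname{env}f$ denoting the largest convex function below $f$, define
$$
\mathcal I(A;x)=\int_0^\infty\{f_A(k)-\operatorname{env}f_A(k)\}\,\frac{dk}{k}.
$$

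**Theorem 1 (Sharp identified set).** *Under Assumptions 1 and 2:*

*(i) A drift $\gamma\in\Gamma$ is compatible if and only if $D(k)\ge0$ for all $k$, at almost every $x$.*

*(ii) For a compatible $\gamma\ne0$, the attainable values of $\gamma(\mu_1-m_Y^0)/\sigma_Y^0$ form exactly the interval $[c_\gamma+L_\gamma^-,\,c_\gamma+L_\gamma^+]$, where $c_\gamma=E_1[\log M_Y+\log U]$ and*
$$
L_\gamma^-=\int_0^\infty E_1\big[\mathcal I(\{w>a\};X)\big]\,da,\qquad
L_\gamma^+=\int_0^\infty E_1\big[\mathcal I(\mathbb R^q;X)-\mathcal I(\{w\le a\};X)\big]\,da. \tag{4}
$$

*The identified set for $\mu_1$ is the union of the resulting intervals, together with $\bar E[Y]$ if $0\in\Gamma$ is compatible.*

*Proof sketch; full proof in Web Appendix A.* Part (i) is Strassen's theorem applied to (3). The mean is an affine function of $\bar E[wV\log V]$, which we decompose over the level sets of $w$. The envelope gives the least dispersed law that $V$ can have on each level set. Because the sets are nested, one coupling attains all these laws at once. ∎

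**Proposition 1 (When the dependence is irrelevant).** *For a compatible $\gamma\neq0$, the interval in Theorem 1(ii) is a point if and only if the following holds at almost every $x$. For each connected component $I$ of $\{k:D(k)>0\}$, either $F(V\in I)=0$, or $b(Z)$ is $G_0$-almost surely constant on $\{U\in I\}$.*

The proof is in Web Appendix A. For example, suppose that $D>0$ between the essential infimum and supremum of $V$ and that $b(Z)$ is not constant. Then the dependence matters as soon as the outcome takes three values.

**Corollary 1 (Binary instance).** *If $Y\in\{0,1\}$ and $t(Y)=Y$, then $\gamma\ne0$ is compatible if and only if $M_YU$ lies between $1$ and $e^\gamma$ almost surely. In that case*
$$
\mu_1=\frac{1-E_1\big[E_{G_0}(w\mid X)/M_Y\big]}{1-e^{-\gamma}}.
$$

*Proof.* Equation (3) reads $P_0(Y=1\mid Z,X)=(M_YU-1)/(e^\gamma-1)$. For the mean, use $E_1[e^{-\gamma Y}\mid x]=E_{G_0}[w\mid x]/M_Y$ and $e^{-\gamma Y}=1-(1-e^{-\gamma})Y$. ∎

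### 2.4 The Gaussian instance

We now omit covariates and work in standard units. Let $t(y)=y$, $b(z)=z$, $\Gamma=\mathbb R$, and
$$
F=G_0=N(0,1),\qquad G_1=N(\Delta,1),\qquad \Delta>0. \tag{5}
$$
Write $N_r$ for the standard bivariate normal law with correlation $r>-1$. It is compatible with $\gamma=\Delta/(1+r)$ and gives $\mu_1=\Delta$ for every $r$, which is the formula of LJY. A law is *positively quadrant dependent* if $P_0(Y>y,Z>z)\ge P_0(Y>y)P_0(Z>z)$ for all $y,z$.

**Theorem 2 (Gaussian margins).** *Under (5):*

*(i) The compatible drifts are $\gamma\ge\Delta/2$. With $r=\Delta/\gamma-1\in(-1,1]$, every compatible pair satisfies*
$$
\frac{1+r}{2}\,\Delta\;\le\;\mu_1\;\le\;\frac{2}{1+r}\,\Delta. \tag{6}
$$
*For fixed $r\in[0,1)$, the smallest and largest attainable values of $\mu_1/\Delta$ converge to these two constants as $\Delta\to\infty$.*

*(ii) For every $\Delta>0$, the identified set for $\mu_1$ is $(0,\infty)$.*

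*(iii) If the source is positively quadrant dependent, then $r\ge0$ and $\Delta/2\le\mu_1\le2\Delta$. Neither constant can be improved uniformly in $\Delta$.*

*Proof sketch; full proof in Web Appendix B.* The margins force $\mathrm{KL}(P_1\|P_0)=\gamma\mu_1$. Comparing this with the two marginal divergences gives (6). Sharpness follows by exchanging source mass among six small squares in a way that preserves all three margins. Part (ii) uses a separate construction with $\gamma\to\infty$. ∎

**Corollary 2 (Several bridges).** *Let $F=N(0,1)$, $G_0=N(0,\Sigma)$ and $G_1=N(\Delta,\Sigma)$, where $\Delta\in\mathbb R^q$ and $\Sigma$ is a nonsingular correlation matrix. Put $b(z)=\mathbf 1^\top z$ and $\sigma_b^2=\mathbf 1^\top\Sigma\mathbf 1$. Then $\gamma$ is compatible if and only if*
$$
(\sigma_b^2-1)\gamma^2-2\gamma\,\mathbf 1^\top\Delta+\Delta^\top\Sigma^{-1}\Delta\le0,
$$
*and in that case $|\mu_1-\gamma|\le|\gamma|\sigma_b$. In particular, two or more nonnegatively correlated bridges make the identified set bounded.*

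**Remark 1 (Small drift).** By Web Appendix B, $\mu_1-\Delta=e^{-\gamma\Delta}E_0[(Y-Z)e^{\gamma(Y+Z)}]$. Expanding the exponential gives
$$
\mu_1-\Delta=\tfrac12\gamma^2E_0[Y^2Z-YZ^2]+O(\Delta^3),
$$
uniformly over compatible pairs with $\gamma\le\Delta\le1$. The Gaussian formula is therefore correct to first order under positive dependence.

**Remark 2 (Comparison with the residual bound).** In the Gaussian analysis of LJY, a residual drift $\kappa$ moves $\mu_1$ by $\kappa(1-r^2)$. The limits in (6) correspond to $\kappa=-\gamma/2$ and $\kappa=\gamma/(1+r)$. At large drift, unknown dependence can thus matter as much as a residual drift of the same order as $\gamma$.

## 3. Inference

### 3.1 Unlinked source files

Theorem 1 involves the density ratio $\ell$, but a confidence set need not estimate it.

**Proposition 2 (Confidence set from the margins).** *Suppose there are no covariates, $(Y,Z)$ lies in a known compact set, $b$ is continuous and $\Gamma$ is compact. Choose $\varepsilon_n\to0$ so that, with probability at least $1-\alpha$, the three empirical margins lie within bounded-Lipschitz distance $\varepsilon_n$ of the true ones. Collect the target means of all models (1) on that compact set, with $\gamma\in\Gamma$, whose margins lie within $\varepsilon_n$ of the empirical ones. On the stated event, this collection contains the identified set and lies within a deterministic $o(1)$ distance of it.*

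*Proof.* Containment is immediate. If the second claim failed, there would be models whose margins converge to the true ones and whose means stay away from the identified set. By compactness, a subsequence of $(\gamma,P_0)$ converges weakly. The tilt and its mean are continuous in $(\gamma,P_0)$, so the limit is compatible, a contradiction. ∎

### 3.2 Linked records under concentrated weights

Suppose now that the margins (5) are known exactly and that $n$ independent linked pairs are drawn from $P_0$. Let $\mathcal P_\Delta$ be the class of compatible pairs with $\gamma\le\Delta$, that is, $r\ge0$. An interval is *honest* if it covers $\mu_1$ with probability at least $1-\alpha$ throughout $\mathcal P_\Delta$.

For $\Delta\ge1$, partition the plane into square cells of side $h=\Delta^{-5}$. Retain the $J=O(\Delta^{12})$ cells that meet $[-3\Delta,3\Delta]^2$. Let $\widehat C$ be the convex hull of the target means of those $(\gamma',P_0')\in\mathcal P_\Delta$ for which
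$$
\sum_{B\text{ retained}}\Big\{\sqrt{\mathbb P_n(B)}-\sqrt{P_0'(B)}\Big\}^2\le\frac{J\Delta}{n\alpha}, \tag{7}
$$
where $\mathbb P_n$ is the empirical law.

**Theorem 3 (Threshold for linked records).** *The interval $\widehat C$ is honest for every $n$. Fix $r\in[0,1)$, let the true source be $N_r$, and put $K=\mathrm{KL}(P_1\|P_0)=\Delta^2/(1+r)$. Let $\Delta\to\infty$ with $(\log n)/K\to\lambda<\infty$.*

*(i) If $\lambda<1$ and $\max\{\lambda,(1+r)/2\}<\rho_1<\rho_2<2/(1+r)$, every honest interval contains $[\rho_1\Delta,\rho_2\Delta]$ with probability at least $1-2\alpha-o(1)$.*

*(ii) If $(1+r)/2<\lambda<1$, the endpoints of $\widehat C/\Delta$ converge in probability to $\lambda$ and $2/(1+r)$, so that (i) is attained.*

*(iii) If $\lambda>1$, then with probability tending to one $\widehat C$ lies within $O(\Delta^{-1/2})$ of the true mean $\Delta$.*

The proof is in Web Appendix C. In the range of part (ii), additional records raise the lower limit but leave the upper limit unchanged to leading order. The upper limit falls only when $\lambda$ crosses one.

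**Remark 3 (Scope of Theorem 3).** Chatterjee and Diaconis (2018) showed that about $e^K$ draws are necessary and sufficient for importance sampling. Here the lower bound applies to every procedure, even one that knows the three margins and $\gamma$. The upper bound does not require $\gamma$ to be known. The population version of the effective sample fraction in LJY is $e^{-2K}$, so the threshold is the square root of the sample size that this fraction suggests. For $\lambda\le(1+r)/2$ the optimal length is of order $\Delta$, by part (i) and (6), but these bounds determine its constant only when $r=0$.

## 4. An Exactly Solvable Instance

Under (5) with $\gamma=\Delta$, the extremal couplings are explicit. Here $U=1$, and $R=|Y-\Delta/2|$ satisfies $E_0[V\mid R]=1$. Taking $Z$ to be a strictly monotone function of $R$ with law $G_0$ therefore gives a compatible coupling.

For $A=\{R<a\}$, the function $k\mapsto E_0[1_{A^c}(k-V)_+]$ is a convex minorant of $f_A$. It is affine on the range of $V$ over $A$ and equals $f_A$ elsewhere, so it is the envelope. By the equality case of (A.3) below, the decreasing coupling attains the lower endpoint and the increasing coupling attains the upper one.

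Let $\Phi$ and $\varphi$ be the standard normal distribution function and density, and let $H(u)=\Phi(\Delta/2+u)-\Phi(\Delta/2-u)$. Put $R_\pm(z)=H^{-1}\{\Phi(\pm z)\}$. Since $E_1[Y\mid R]=\Delta/2+R\tanh(\Delta R/2)$, the endpoints are
$$
\mu_1^\pm=\frac\Delta2+\int R_\pm(z)\tanh\{\Delta R_\pm(z)/2\}\,\varphi(z-\Delta)\,dz.
$$
At $\Delta=1$, five-point Gauss–Hermite quadrature gives roughly $[0.64,1.70]$, against the Gaussian answer $1$ and the limits $[0.5,2]$. Much of the ambiguity is present at a drift of one standard deviation.

## 5. Discussion

The cancellation of the correlation in the Gaussian formula of LJY relies on the joint law. Gaussian margins alone fix only the sign of the outcome drift, and adding positive dependence fixes its size to within a factor of two. Checks of marginal normality therefore cannot validate the formula. When the drift is large, checks of the joint law need exponentially many records.

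Three matters remain open. We have not combined unknown dependence with residual drift, whose direction itself depends on the coupling. Theorem 3 treats one Gaussian bridge and excludes the boundary $\lambda=1$. Finally, the confidence sets of Section 3 are defined by optimization over laws, and we have not studied their computation.

## Supplementary Materials

The remaining proofs appear after the references, in Web Appendices A–C.

## References

Beiglböck, M., Hobson, D. and Norgilas, D. (2022). The potential of the shadow measure. *Electronic Communications in Probability* 27. arXiv:2008.09936.

Beiglböck, M. and Juillet, N. (2016). On a problem of optimal transport under marginal martingale constraints. *Annals of Probability* 44, 42–106.

Beiglböck, M. and Juillet, N. (2021). Shadow couplings. *Transactions of the American Mathematical Society* 374. arXiv:1609.03340.

Chatterjee, S. and Diaconis, P. (2018). The sample size required in importance sampling. *Annals of Applied Probability* 28, 1099–1135.

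Cross, P. J. and Manski, C. F. (2002). Regressions, short and long. *Econometrica* 70, 357–368.

D'Haultfœuille, X., Gaillac, C. and Maurel, A. (2025). Partially linear models under data combination. *Review of Economic Studies* 92. arXiv:2204.05175.

Galichon, A. and Henry, M. (2026). An econometrician's guide to optimal transport. arXiv:2604.04227.

Lee, D., Jeon, S. and Yang, S. (2026). Bridge-anchored partial identification of a target mean under outcome-model drift. arXiv:2609.36132.

Leskelä, L. and Vihola, M. (2017). Conditional convex orders and measurable martingale couplings. *Bernoulli* 23. arXiv:1404.0999.

Maity, S., Yurochkin, M., Banerjee, M. and Sun, Y. (2023). Understanding new tasks through the lens of training data via exponential tilting. *ICLR*. arXiv:2205.13577.

Morikawa, K. and Kim, J. K. (2021). Semiparametric optimal estimation with nonignorable nonresponse data. *Annals of Statistics* 49. arXiv:1612.09207.

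Strassen, V. (1965). The existence of probability measures with given marginals. *Annals of Mathematical Statistics* 36, 423–439.

## Web Appendix A: Proofs of the Identification Results

The *potential* of a finite measure $\nu$ with finite first moment is $k\mapsto\int(k-v)_+\nu(dv)$. It is convex, its second derivative is $\nu$, and its asymptote at $+\infty$ determines the mass and first moment of $\nu$. We use two published facts, numbered as in the arXiv versions.

**Fact 1.** Let $\mu$ and $\nu$ be two such measures with equal mass and equal first moment. They admit a martingale coupling from $\mu$ to $\nu$ if and only if the potential of $\mu$ lies below that of $\nu$ (Strassen, 1965). For kernels indexed by $x$, the coupling can be chosen measurably in $x$ (Leskelä and Vihola, 2017, Theorem 1.3).

**Fact 2.** Let $f,g:\mathbb R\to\mathbb R$, with $f$ measurable and $g$ convex. Then $\operatorname{env}(f-g)=\operatorname{env}(\operatorname{env}f-g)$. If $f$ is also convex, then $f-\operatorname{env}(f-g)$ is convex (Beiglböck, Hobson and Norgilas, 2022, Lemmas 2 and 3).

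### A.1 Compatible drifts

If (3) holds, Jensen's inequality gives $D\ge0$. Conversely, if $D\ge0$, Fact 1 supplies a martingale kernel from $U$ to $V$. For $\gamma\ne0$, draw $Z$ from $G_0$, draw $V$ from this kernel at $U(Z)$, and recover $Y$ from $V$. The resulting coupling satisfies (3). For $\gamma=0$ we have $V=1$, and $D(1)\ge0$ forces $U=1$, so every coupling satisfies (3). This proves Theorem 1(i).

### A.2 The bounds

Fix a compatible pair with $\gamma\ne0$, and put $\xi=V\log V-U\log U$. It is square integrable, because $-1/e\le U\log U\le E_0[V\log V\mid Z,X]$. Lemma 1, the identity $Uw=\ell$ and Fubini's theorem give
$$
\gamma E_1[t(Y)]=E_1[\log M_Y]+\bar E[wV\log V]
=c_\gamma+\int_0^\infty\bar E[1\{w>a\}\,\xi]\,da. \tag{A.1}
$$

Let $d(z,k)=E_0[(k-V)_+\mid z,x]-(k-U(z))_+$, which is nonnegative. Taylor's formula for $v\log v$ reads
$$
\xi-(1+\log U)(V-U)=\int_0^\infty\big\{(k-V)_+-(k-U)_++1\{U<k\}(V-U)\big\}\frac{dk}k,
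$$
and the integrand is nonnegative. Taking conditional expectations and using (3), we obtain
$$
E_0[\xi\mid z,x]=\int_0^\infty d(z,k)\,\frac{dk}k. \tag{A.2}
$$

Put $D_A(k)=E_{G_0}[1_A\,d(Z,k)\mid x]$ and $\nu_A=P_0(V\in\cdot\,,Z\in A\mid x)$. The potential of $\nu_{A^c}$ is $f_A-D_A$, which is therefore a convex minorant of $f_A$. Hence
$$
D_A\ge f_A-\operatorname{env}f_A,\qquad E_0[1_A\xi\mid x]\ge\mathcal I(A;x). \tag{A.3}
$$
By continuity in $k$, the second inequality is an equality exactly when the potential of $\nu_{A^c}$ is $\operatorname{env}f_A$.

The function $D$ is nonnegative and vanishes at both ends of the line, so $\operatorname{env}D=0$. Thus $E_0[\xi\mid x]=\mathcal I(\mathbb R^q;x)$ for every compatible coupling. Applying (A.3) to $\{w>a\}$ and to its complement bounds the integral in (A.1) below by $L_\gamma^-$ and above by $L_\gamma^+$.

### A.3 Attainment

We follow the shadow construction. First take finitely many nested measurable sets $\varnothing=A_0\subset\dots\subset A_m=\mathbb R^q$, which may depend measurably on $x$. Put
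$$
H_j=\operatorname{env}f_{A_j},\qquad g_j=\psi_U^{A_j\setminus A_{j-1}},\qquad h_j=H_{j-1}-H_j.
$$
The envelopes are finite because $f_A\ge D\ge0$. They are measurable in $x$, being infima over chords with rational endpoints. Also $H_0=\psi_V$ and $H_m=0$.

By Fact 2, $H_j=\operatorname{env}(H_{j-1}-g_j)$, so $h_j$ is convex and $h_j\ge g_j$. Since $\sum_j(h_j-g_j)=D$, each difference vanishes for $k\le0$ and as $k\to\infty$. Therefore $h_j$ is the potential of a measure $\nu_j$ with the same mass and first moment as the law of $U$ on $A_j\setminus A_{j-1}$. Moreover, $\sum_j\nu_j$ is the law of $V$.

Apply the construction of Section A.1 on each piece. This gives a compatible coupling under which $\nu_{A_j^c}$ has potential $H_j$. Equality holds in (A.3) for every $A_j$.

To pass to all levels, consider the laws of $(Y,Z,X)$ with margins $F(dy\mid x)P_1(dx)$ and $G_0(dz\mid x)P_1(dx)$. They form a weakly compact set. On this set, $\bar E[f(Y,X)g(Z,X)]$ is weakly continuous whenever $f$ is integrable and $g$ is bounded and measurable. Indeed, we may approximate first $f$ and then $g$ by bounded continuous functions in $L^1$ of the fixed margins, with errors that are uniform over the set.

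It follows that (3) is a closed condition, as is $\bar E[1_A\xi]=E_1[\mathcal I(A;X)]$ for each $A$. By the finite intersection property, one compatible coupling gives equality for all the sets $\{w>a\}$, and it attains $L_\gamma^-$. The sets $\{w\le a\}$ give $L_\gamma^+$ in the same way. Mixtures of the two couplings attain every intermediate value, since (3) and (A.1) are linear in the coupling. This completes the proof of Theorem 1. ∎

### A.4 Proof of Proposition 1

The intervals $I$ are the irreducible components of Beiglböck and Juillet (2016).

*Sufficiency.* The set $\{k:d(z,k)>0\}$ is the interior of the convex hull of the conditional support of $V$. It is either empty or an open interval containing $U(z)$. Since $E_{G_0}[d(Z,k)]=D(k)$, this interval almost surely avoids a countable dense subset of $\{D=0\}$, and hence all of $\{D=0\}$. So for $k\in I$, only points with $U(z)\in I$ contribute to $E_{G_0}[w\,d(Z,k)]$.

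If $w$ equals a constant $w_I$ at those points, this expectation is $w_ID(k)$. If instead $F(V\in I)=0$, the conditional law of $V$ at those points is carried by the endpoints of $I$ and is fixed by its mean. In both cases the expectation does not depend on the coupling. By (A.1) and (A.2), neither does $\mu_1$.

*Necessity.* Suppose $L_\gamma^-=L_\gamma^+$ and take any compatible coupling. For almost every $(x,a)$, equality holds in (A.3) for both $A=\{w>a\}$ and $A^c$. The envelope of a continuous function is locally affine where it lies strictly below the function. Hence
$$
\nu_{A^c}\{D_A>0\}=0,\qquad \nu_A\{D_{A^c}>0\}=0.
$$

On a component $I$ we have $D_A+D_{A^c}=D>0$. Near a zero of $D_A$ in $I$, the measure $\nu_A$ therefore has no mass, so $D_A$ is concave there. A nonnegative concave function with an interior zero vanishes identically. The zero set of $D_A$ is thus open and closed in $I$, and the same holds for $D_{A^c}$.

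If both functions are positive on $I$, then $F(V\in I)=0$. If $D_A=0$ on $I$, then $\nu_A(I)=0$, and taking second derivatives gives $G_0(A,\,U\in I)=0$. The case $D_{A^c}=0$ is symmetric. So when $F(V\in I)>0$, for almost every $a$ one of $\{w>a,U\in I\}$ and $\{w\le a,U\in I\}$ is null. This forces $w$, and hence $b$, to be constant on $\{U\in I\}$. ∎

## Web Appendix B: Proofs for Gaussian Margins

### B.1 Compatibility and the entropy bounds

Under (5),
$$
V=e^{\gamma Y-\gamma^2/2},\qquad U=e^{(\Delta-\gamma)Z-(\Delta-\gamma)^2/2},\qquad Vw=e^{\gamma(Y+Z-\Delta)}.
$$
Two lognormal laws of mean one admit a martingale coupling exactly when their log-variances are ordered. Necessity follows from second moments, and sufficiency from multiplying by an independent lognormal factor. Compatibility is therefore $(\Delta-\gamma)^2\le\gamma^2$, or $\gamma\ge\Delta/2$.

Since $E_1Z=\Delta$, we have $\mathrm{KL}(P_1\|P_0)=\gamma\mu_1$. Passing to a margin cannot increase the divergence. The bridge margin gives $\gamma\mu_1\ge\Delta^2/2$. Any law with mean $\mu_1$ has divergence at least $\mu_1^2/2$ from $N(0,1)$, so the outcome margin gives $\gamma\mu_1\ge\mu_1^2/2$. These two inequalities are (6). Positive quadrant dependence implies $0\le\operatorname{Cov}_0(V,Z)=E_0[UZ]=\Delta-\gamma$, so $r\ge0$.

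For Corollary 2, the log-variance of $U$ is $(\Delta-\gamma\Sigma\mathbf 1)^\top\Sigma^{-1}(\Delta-\gamma\Sigma\mathbf 1)$. Comparing it with $\gamma^2$ gives the quadratic inequality. The law $dQ=V\,dP_0$ has outcome margin $N(\gamma,1)$, so
$$
(\mu_1-\gamma)^2/2\le\mathrm{KL}(P_1\|Q)=E_1[\log w]=\gamma^2\sigma_b^2/2.
$$
The compatible drifts are bounded when $\sigma_b>1$. This proves Corollary 2.

We also need a moment bound under (5). By the Cauchy–Schwarz inequality,
$$
E_1[e^{(Y-\gamma)^2/8}]\le E_0[Vw^2]^{1/2}\,E_0[Ve^{(Y-\gamma)^2/4}]^{1/2}=e^{\gamma^2/2}\,2^{1/4}.
$$
Jensen's inequality then gives, for every compatible pair,
$$
E_1[Y^2]\le10\gamma^2+3. \tag{B.1}
$$

### B.2 Sharpness of the constants

**Lemma B.1 (Exchange of mass).** *Fix $r\in[0,1)$ and $\rho\ne1$ with $(1+r)/2<\rho<2/(1+r)$. Let $\gamma=\Delta/(1+r)$ and $K=\gamma\Delta$. For all large $\Delta$ there is a law $P_0$, compatible with $\gamma$, such that*
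$$
\mu_1=\{\rho+o(1)\}\Delta,\qquad \|P_0-N_r\|_{\rm TV}\le\exp\{-\min(\rho,1)K+o(\Delta^2)\}.
$$
*If $r>0$, this law is positively quadrant dependent.*

*Proof.* The construction is a quantitative form of the three-point exchange used in martingale transport (Beiglböck and Juillet, 2016).

Put $\rho'=r$ if $\rho<1$, and $\rho'=r^2\rho$ if $\rho>1$. Then $\rho'<\min(\rho,1)$ and $r\rho<1$. Set
$$
a=(\rho-1)\Delta,\quad a'=(\rho'-1)\Delta,\quad c=(r\rho-1)\Delta,\quad
\theta=\frac{1-e^{\gamma a'}}{e^{\gamma a}-e^{\gamma a'}}.
$$
Then $\theta e^{\gamma a}\to1$, so $\theta\sim e^{-(\rho-1)K}$. Define the signed measures
$$
\beta_Y=\theta\delta_a+(1-\theta)\delta_{a'}-\delta_0,\qquad \beta_Z=\delta_0-\delta_c.
$$
Both have total mass zero, and $\int e^{\gamma y}\beta_Y(dy)=0$.

Let $B$ be the square of half-width $\sqrt\Delta$ centred at $(\Delta,\Delta)$. With $*$ denoting convolution, put
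$$
\eta_0=(1-\Delta^{-1})N_r|_B,\qquad \eta=\eta_0*(\beta_Y\otimes\beta_Z),\qquad P_0=N_r+\eta.
$$
Both margins of $\eta$ vanish, and so does the bridge margin of $e^{\gamma y}\eta$. Hence $P_0$ has the required margins and satisfies (3).

*Positivity.* The measure $\eta$ lives on six translates of $B$, which are disjoint for large $\Delta$. On $B$ itself, $P_0=N_r/\Delta$. On a translate centred at $(y,z)\Delta$, the density of $N_r$ is uniformly
$$
\exp\Big\{-\Delta^2\,\frac{y^2-2ryz+z^2}{2(1-r^2)}+o(\Delta^2)\Big\}.
$$
The table lists the other squares on which $\eta$ is negative. An exponent $e$ denotes a density $\exp\{-e\Delta^2+o(\Delta^2)\}$.

| Centre divided by $\Delta$ | Case | Exponent of the removed density | Exponent of the density of $N_r$ |
|---|---|---|---|
| $(\rho,r\rho)$ | both | $\rho/(1+r)$ | $\rho^2/2$ |
| $(r,1)$ | $\rho<1$ | $\rho/(1+r)$ | $1/2$ |
| $(r^2\rho,r\rho)$ | $\rho>1$ | $1/(1+r)$ | $r^2\rho^2/2$ |

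In each row the first exponent is strictly larger. For the first two rows this is the hypothesis on $\rho$. For the third, $r^2\rho^2/2\le2r^2/(1+r)^2<1/(1+r)$. Thus $P_0\ge N_r/\Delta$ for large $\Delta$. The total variation bound follows because $\eta_0$ has mass $e^{-K+o(\Delta^2)}$.

*Target mean.* The tilt of $N_r$ is its translate by $(\Delta,\Delta)$, so $m=\int e^{\gamma(y+z-\Delta)}d\eta_0\to1$. Exponential weights factor over a convolution. Therefore
$$
\mu_1-\Delta=m\,(1-e^{\gamma c})\int ye^{\gamma y}\beta_Y(dy)
=m\,(1-e^{\gamma c})\{a\theta e^{\gamma a}+a'(1-\theta e^{\gamma a})\}\sim a.
$$

*Quadrant dependence.* If $r>0$, all six squares lie in $(c_0\Delta,\infty)^2$ for some $c_0>0$. When $\min(y,z)\le c_0\Delta$, the vanishing margins give $\eta(Y>y,Z>z)=0$, and the required inequality is inherited from $N_r$.

Now let $c_0\Delta<y\le z$, and write $\bar\Phi=1-\Phi$ and $\tau=\{(1-r)/(1+r)\}^{1/2}<1$. Then
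$$
N_r(Y>y\mid Z>z)\ge\bar\Phi(\tau y)\ge e^{(1-\tau^2)y^2/2}\,\bar\Phi(y)\ge\Delta\bar\Phi(y)
$$
for large $\Delta$. The middle inequality holds because $e^{y^2/2}\bar\Phi(y)$ is decreasing. Together with $P_0\ge N_r/\Delta$, this gives the required inequality. The case $z<y$ is symmetric. ∎

The lemma proves the limits in Theorem 2(i). Letting $r\downarrow0$ afterwards proves that the constants in Theorem 2(iii) are best possible.

### B.3 Proof of Theorem 2(ii)

For each compatible $\gamma$, the attainable means form an interval that contains $\Delta$ and lies in $(0,\infty)$. It therefore suffices to construct, for fixed $\Delta$ and each $c>0$, compatible pairs with $\mu_1\to c$ as $\gamma\to\infty$.

Let $T=-Z$, $v(y)=e^{\gamma y-\gamma^2/2}$ and $y_0=\gamma-\Delta/2$. Define
$$
u(s)=s+(\Delta/\gamma)(y_0-s).
$$
Then $V=v(Y)$ and $U=v\{u(T)\}$. For large $\gamma$, the map $u$ is increasing with fixed point $y_0$. Also $u(s)-s\to\Delta$ uniformly on $|s|\le\sqrt\gamma$.

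*A partial coupling.* Select each source unit having $|T|\le\sqrt\gamma$ with probability $1-\gamma^{-3}$. For a selected unit, put $Y=u(T)+c$ with probability
$$
\theta(T)=\frac{v\{u(T)\}-v(T)}{v\{u(T)+c\}-v(T)}\in[0,e^{-\gamma c}],
$$
and put $Y=T$ otherwise. This satisfies (3) on the selected part. The outcome density used by that part is at most
$$
\{1-\gamma^{-3}+e^{-\gamma c+O(\sqrt\gamma)}\}\varphi(y)\le\varphi(y).
$$
The unused laws of $U$ and $V$ are therefore positive measures with equal mass and equal first moment.

*Completion.* Let $D_*(k)$ be the integral of $(k-V)_+-(k-U)_+$ over the selected part. By Fact 1, the coupling can be completed if $D_*\le D$. Since $T\sim N(0,1)$ in the source,
$$
D(k)=E_0\big[(k-v(T))_+-(k-v\{u(T)\})_+\big].
$$
For $k\le v(y_0)$ this integrand is nonnegative: $u(T)\ge T$ when $T\le y_0$, and both terms vanish otherwise. As $Y\ge T$ on the selected part, $D_*(k)\le D(k)$. For $k>v(y_0)$ and large $\gamma$, all selected values of $U$ and $V$ are below $k$, so $D_*(k)=0\le D(k)$. A compatible completion thus exists.

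*Target mean.* In the target, $T\sim N(-\Delta,1)$ and the selected part has probability $1-O(\gamma^{-3})$. On that part, the conditional target probability of $Y=T$ is at most $v(T)/v\{u(T)\}\le e^{-\gamma\Delta/2}$. Its contribution to $\mu_1$ therefore tends to $E_1[T]+\Delta+c=c$. By (B.1) and the Cauchy–Schwarz inequality, the remainder contributes $O(\gamma\cdot\gamma^{-3/2})$. Hence $\mu_1\to c$. ∎

## Web Appendix C: Proof of Theorem 3

### C.1 Coverage and the lower bound

An empirical proportion $\hat p$ satisfies $E(\sqrt{\hat p}-\sqrt p)^2\le E(\hat p-p)^2/p\le1/n$, with the left side zero when $p=0$. By Markov's inequality, the true pair satisfies (7) with probability at least $1-\alpha/\Delta$. So $\widehat C$ is honest.

For part (i), choose two values of $\rho$, different from one, that lie on either side of $[\rho_1,\rho_2]$ and within the stated limits. For each of them $\min(\rho,1)>\lambda$, so the law of Lemma B.1 satisfies $n\|P_0-N_r\|_{\rm TV}\to0$. An honest interval therefore covers the target mean of that law with $N_r$-probability at least $1-\alpha-o(1)$. It covers both means, and everything between them, with probability at least $1-2\alpha-o(1)$. For $\widehat C$ this probability tends to one, since $\alpha$ may be replaced by $\alpha/\Delta$.

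### C.2 Recovery of the drift

Assume $\lambda>(1+r)/2$, and work on the event that $N_r$ satisfies (7). Let $(\gamma',P_0')\in\mathcal P_\Delta$ be any pair that also satisfies (7). All bounds below are uniform over such pairs. For each retained cell,
$$
\big|\sqrt{P_0'(B)}-\sqrt{N_r(B)}\big|\le e^{-\lambda K/2+o(\Delta^2)}. \tag{C.1}
$$

Tilt $P_0'$ and $N_r$ by $e^{\gamma'y-\gamma'^2/2}$, obtaining probability laws $Q'$ and $Q$. The law $Q$ is $N_r$ translated by $(\gamma',r\gamma')$. By (3), the bridge margin of $Q'$ is $N(\Delta-\gamma',1)$.

Consider the cells within distance $\sqrt\Delta$ of $(\gamma',r\gamma')$. Since $\gamma'\le\Delta$, each has $N_r(B)\ge e^{-\Delta^2/2+o(\Delta^2)}$. As $\lambda/(1+r)>1/2$, (C.1) makes $P_0'(B)/N_r(B)-1$ exponentially small. The tilt varies across a cell by a factor $1+O(\Delta h)$, so $Q'(B)/Q(B)=1+O(\Delta^{-4})$.

These cells carry all but an exponentially small part of $Q$. They therefore carry all but $O(\Delta^{-4})$ of $Q'$, and the two laws differ by $O(\Delta^{-4})$ on every union of cells. Apply this to $\{z\le z_0\}$, where $z_0$ is a grid line within $h$ of $r\gamma'$. We obtain $\Phi(z_0-\Delta+\gamma')=1/2+O(\Delta^{-4})$, and hence
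$$
\gamma'=\frac{\Delta}{1+r}+O(\Delta^{-4}). \tag{C.2}
$$
Let $P_1'$ be the target law of the candidate pair and $P_1$ the true target law. By (C.2), on every retained cell,
$$
\frac{P_1'(B)}{P_1(B)}=\{1+O(\Delta^{-3})\}\,\frac{P_0'(B)}{N_r(B)}. \tag{C.3}
$$

### C.3 Below the threshold

By (6) and (C.2), every candidate mean satisfies $\mu_1'\le2\gamma'=2\Delta/(1+r)+o(1)$.

For the lower endpoint, fix $0<\rho<\lambda<1$. We show that $P_1'(Y\le\rho\Delta)\to0$. The event $|Z-\Delta|>\sqrt\Delta$ has vanishing probability, because the target bridge margin is $G_1$. On its complement, the region $Y\le-\Delta$ has probability at most $e^{\gamma'(-\Delta+\sqrt\Delta)}$.

Each of the remaining cells meets $[-\Delta,\rho\Delta]\times[\Delta-\sqrt\Delta,\Delta+\sqrt\Delta]$. On such a cell, (C.1) and (C.3) give
$$
P_1'(B)\le3P_1(B)+e^{(\rho-\lambda)K+o(\Delta^2)}.
$$
The first terms sum to $o(1)$ because $\rho<1$. The second terms sum to $o(1)$ because there are only polynomially many cells.

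Now (B.1) and the Cauchy–Schwarz inequality give
$$
\mu_1'\ge\rho\Delta-E_{P_1'}[(\rho\Delta-Y)_+]=\rho\Delta-o(\Delta).
$$
Letting $\rho\uparrow\lambda$ and combining with Section C.1 proves part (ii).

### C.4 Above the threshold

Let $\lambda>1$, and let $A$ be the union of the cells within distance $\sqrt\Delta$ of $(\Delta,\Delta)$. Each of them has $N_r(B)=e^{-K+o(\Delta^2)}$. By (C.1) and (C.3), $P_1'(B)/P_1(B)=1+O(\Delta^{-3})$ on these cells. Since $P_1(A^c)$ is exponentially small and $E_1[Y]=\Delta$,
$$
P_1'(A^c)=O(\Delta^{-3}),\qquad E_{P_1'}[(Y-\Delta)1_A]=O(\Delta^{-5/2}).
$$
By (B.1) and the Cauchy–Schwarz inequality, $A^c$ contributes $O(\Delta\cdot\Delta^{-3/2})$. Hence $\mu_1'-\Delta=O(\Delta^{-1/2})$, which proves part (iii). ∎
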